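\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of Spectral Shrinkage\\ in Gaussian Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

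\begin{document}
\maketitle

\begin{abstract}
Yun's spectral shrinkage theorem identifies the optimal correlation operator, and with it the optimal coupling, for entropic optimal transport between two possibly degenerate Gaussian measures on a separable Hilbert space. We give an elementary proof in full generality. The correlation operator is shown to be optimal by one tangent line to the logarithm and one completed square. The coupling is shown to be optimal among all couplings by writing it as a linear map plus Gaussian noise and expanding one relative entropy in two ways. The proof needs no reduction to Gaussian couplings, Feldman--H\'ajek theorem, von Neumann trace inequality or finite-dimensional approximation, and it inverts no covariance. It applies to arbitrary square roots of the covariances, whether or not they are properly aligned.
\end{abstract}

\section{Introduction}

Entropic Optimal Transport (EOT) selects a coupling of two probability measures by trading transport cost against mutual information. For Gaussian measures on $\mathbb{R}^d$ the solution is explicit \cite{dBL,Janati,Mallasto}. Minh \cite{Minh} extended the formula to Hilbert spaces and singular covariances, and Yun \cite{Yun} recast it in that generality as a shrinkage of the spectrum of a single operator. The formula is therefore known, and our contribution is a simpler proof.

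Let $\mu=N(0,\m A)$ and $\nu=N(0,\m B)$ be Gaussian measures on a separable Hilbert space $\cH$, with no condition on the null spaces of $\m A$ and $\m B$. For $\eps>0$, the problem is to minimize
\begin{equation}\label{eq:J}
\cJ_\eps(\pi):=\int\|x-y\|^2\,\rd\pi+2\eps\KL(\pi\|\mu\otimes\nu)
\end{equation}
over the set $\Pi(\mu,\nu)$ of all couplings of $\mu$ and $\nu$.

\paragraph{The Spectral Shrinkage Theorem}
Suppose that $\m A=\m G\m G^*$ and $\m B=\m M\m M^*$ with $\m G^*\m M\succeq\m 0$. The main result of Yun \cite[Theorem 3.4]{Yun} is that the \emph{entropic profit}
\begin{equation}\label{eq:P}
\cP_\eps(\m R):=2\tr[\m R\m M^*\m G]+\eps\log\det(\m I-\m R^*\m R)
\end{equation}
has exactly one maximizer among admissible correlation operators, namely
\[
\m R_\eps=f_\eps(\m G^*\m M),\qquad f_\eps(x)=\frac{2x}{\sqrt{4x^2+\eps^2}+\eps}.
\]
Combined with his reduction of \eqref{eq:J} to \eqref{eq:P}, this shows that the unique minimizer of $\cJ_\eps$ is the Gaussian coupling $\pi_\eps$ with cross-covariance $\m G\m R_\eps\m M^*$. We prove the operator statement in Theorem~\ref{thm:corr} and the statement about couplings in Theorem~\ref{thm:coup}. Corollary~\ref{cor:value} matches the two optimal values.

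\paragraph{Reduction to Correlation Operators}
The argument in \cite{Yun} has five stages. It replaces a coupling by a Gaussian one, factors the cross-covariance by the Baker--Douglas theorem, applies the Feldman--H\'ajek dichotomy, computes the entropy by finite-rank approximation and martingale convergence, and invokes von Neumann's trace inequality with its equality case. Euclidean derivations through singular values appear in \cite[Appendix F]{Le}, \cite{AHP} and \cite[Proposition 9.26]{Peyre}. Georgakis and Panaretos \cite{GP} treat more general reference measures on Hilbert space, for injective covariances and without alignment. They also use Gaussian reduction and Feldman--H\'ajek, and then differentiate a Hilbert--Carleman determinant.

Most of this work goes into describing the competitors, which a direct verification does not need to do. For \eqref{eq:P}, we test an arbitrary $\m R$ on each vector of one fixed orthonormal basis. Its own singular vectors never enter, so there is no equality case to analyze.

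\paragraph{Verification Against the Noise}
For \eqref{eq:J}, we use the classical principle that a coupling with a density of Gibbs form is an entropy minimizer \cite{Csiszar}. The closest precedent is del Barrio and Loubes \cite[Proposition 2.1, Theorem 2.2]{dBL}. For positive definite matrices, they solve the Riccati equation $\m T\m A\m T+\eps\m T=\m B$, invert the joint covariance, and read off two potentials from the Lebesgue density. Those potentials contain $\m A^{-1}$ and $\m T^{-1}$, which are not available here. On Hilbert space, Minh \cite[Theorem 3]{Minh} gives one proof by direct optimization and another by solving the Schr\"odinger system. The latter determines both potentials and a Fredholm determinant that normalizes them. The operator $\m T_\eps$ below already occurs in his potentials.

We avoid computing the second potential and the normalization. The candidate is the law of $(X,\m T_\eps X+Z)$, where $X\sim\mu$ and the independent noise $Z$ has law $\gamma=N(0,\eps\m T_\eps)$. Relative to $\mu\otimes\gamma$ its density is
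\[
\exp\Big\{\frac{2\ip{x}{y}-\ip{x}{\m T_\eps x}}{2\eps}\Big\},
\]
as the moment generating function of a real Gaussian variable shows. Passing from $\mu\otimes\gamma$ to $\mu\otimes\nu$ changes the objective by a constant, and the identity that shows this also shows that the constant is finite. Linear Gaussian kernels are a standard description of the Euclidean solution \cite{ADM}, and Gushchin et al.\ \cite[Theorem 3.2]{Gushchin} generate EOT plans from a single potential in order to build benchmarks. Our observation is that, with the noise law as reference, these ideas prove the degenerate infinite-dimensional theorem with no additional work.

\section{Preliminaries}

\subsection{Notations}

The space $\cH$ is real and separable, of finite or infinite dimension. We write $\cB_1$ and $\cB_2$ for the trace-class and Hilbert--Schmidt operators on $\cH$, and $\cB_1^+$ for the self-adjoint non-negative members of $\cB_1$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. An operator $\m K$ has null space $\cN(\m K)$, range $\cR(\m K)$ and modulus $|\m K|=(\m K^*\m K)^{1/2}$. Functions of self-adjoint operators are defined by the spectral theorem.

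If $\m R\in\cB_2$ and $\|\m R\|_\infty<1$, then $\log(\m I-\m R^*\m R)\in\cB_1$. Since the Fredholm determinant is the product of the eigenvalues,
\[
\log\det(\m I-\m R^*\m R)=\tr\log(\m I-\m R^*\m R).
\]

For probability measures $P$ and $Q$, we set $\KL(P\|Q)=\int\log(\rd P/\rd Q)\,\rd P$ if $P\ll Q$, and $\KL(P\|Q)=+\infty$ otherwise. It is non-negative and vanishes only when $P=Q$. The measure with density $w$ relative to $Q$ is written $w\cdot Q$.

\subsection{Review of Gaussian Couplings}

For $a\in\cH$ and $\m A\in\cB_1^+$, the Gaussian measure $N(a,\m A)$ is the unique Borel probability measure under which each $\ip{u}{\cdot}$ is normal with mean $\ip{u}{a}$ and variance $\ip{u}{\m Au}\ge0$. Every $\pi\in\Pi(\mu,\nu)$ satisfies $\int\|x\|^2\,\rd\pi=\tr\m A$ and $\int\|y\|^2\,\rd\pi=\tr\m B$, so
\begin{equation}\label{eq:cost}
\int\|x-y\|^2\,\rd\pi=\tr[\m A+\m B]-2\int\ip{x}{y}\,\rd\pi .
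\end{equation}
Its cross-covariance $\m C$ is defined by $\ip{u}{\m Cv}=\int\ip{u}{x}\ip{v}{y}\,\rd\pi$. Expanding in an orthonormal basis gives $\int\ip{x}{y}\,\rd\pi=\tr\m C$. We take the following terminology from \cite{Yun}.

\begin{definition}[Green's Operators]
A \textbf{Green's operator} for $\m A\in\cB_1^+$ is any $\m G\in\cB_2$ with $\m G\m G^*=\m A$. Green's operators $\m G$ for $\m A$ and $\m M$ for $\m B$ are \textbf{properly aligned} if $\m G^*\m M\in\cB_1^+$. The \textbf{admissible correlations} are
\[
\cF(\m G,\m M):=\{\m R\in\cB_2:\ \cN(\m R)\supset\cN(\m M),\ \cR(\m R)\subset\cN(\m G)^\perp,\ \|\m R\|_\infty<1\}.
\]
\end{definition}

\section{Gaussian EOT}

Fix $\eps>0$, covariances $\m A,\m B\in\cB_1^+$, and any Green's operators $\m G,\m M$ for them, for example $\m A^{1/2}$ and $\m B^{1/2}$. We do not assume proper alignment, so we do not need to know that an aligned pair exists.

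\subsection{An Admissible Correlation}

For $x\ge0$, the positive root $h$ of $x^2h^2+\eps h=1$ is
\[
h_\eps(x):=\frac{2}{\sqrt{4x^2+\eps^2}+\eps}\in(0,1/\eps],
\]
and $f_\eps(x)=xh_\eps(x)\in[0,1)$. Define
\[
\m K:=\m G^*\m M\in\cB_1,\qquad \m S_\eps:=h_\eps(|\m K|),\qquad
\m R_\eps:=\m K\m S_\eps,\qquad \m T_\eps:=\m M\m S_\eps\m M^* .
\]
In operator form, the quadratic equation for $h_\eps$ reads
\begin{equation}\label{eq:key}
\m R_\eps^*\m R_\eps+\eps\m S_\eps=\m I .
\end{equation}

\begin{proposition}\label{prop:adm}
We have $\m R_\eps\in\cF(\m G,\m M)\cap\cB_1$ and $\m T_\eps\in\cB_1^+$. Moreover,
\begin{equation}\label{eq:riccati}
\m A\m T_\eps=\m G\m R_\eps\m M^*,\qquad \m T_\eps\m A\m T_\eps+\eps\m T_\eps=\m B .
\end{equation}
\end{proposition}

\begin{proof}
Since $\m S_\eps$ is bounded and non-negative, $\m R_\eps\in\cB_1$ and $\m T_\eps\in\cB_1^+$. As $h_\eps$ is decreasing, \eqref{eq:key} gives $\|\m R_\eps\|_\infty^2\le1-\eps h_\eps(\|\m K\|_\infty)<1$. Next, $\cR(\m R_\eps)\subset\cR(\m G^*)\subset\cN(\m G)^\perp$. If $\m Mv=0$, then $\m Kv=0$, so $\m S_\eps v=v/\eps$ and $\m R_\eps v=0$. Finally, $\m A\m T_\eps=\m G\m K\m S_\eps\m M^*$, and $\m M^*\m A\m M=\m K^*\m K$ gives
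\[
\m T_\eps\m A\m T_\eps+\eps\m T_\eps=\m M(\m R_\eps^*\m R_\eps+\eps\m S_\eps)\m M^*=\m B.\qedhere
\]
\end{proof}

\subsection{Spectral Shrinkage of Correlations}

\begin{theorem}[Optimal Correlation]\label{thm:corr}
For every $\m R\in\cB_2$ with $\|\m R\|_\infty<1$,
\begin{equation}\label{eq:gap}
\cP_\eps(\m R)\le\cP_\eps(\m R_\eps)-\eps\|\m R-\m R_\eps\|_2^2 .
\end{equation}
Hence $\m R_\eps$ is the unique maximizer of $\cP_\eps$ on $\cF(\m G,\m M)$. If $\m G$ and $\m M$ are properly aligned, then $\m R_\eps=f_\eps(\m G^*\m M)\in\cB_1^+$.
\end{theorem}

\begin{proof}
Take an orthonormal basis of $\cH$ made of eigenvectors $e$ of the compact operator $|\m K|$, including a basis of its null space. Computing both traces in this basis gives the absolutely convergent sum
\[
\cP_\eps(\m R)=\sum_e\ell_e(\m R),\qquad
\ell_e(\m R):=2\ip{\m Re}{\m Ke}+\eps\ip{e}{\log(\m I-\m R^*\m R)e}.
\]
Fix $e$ and write $\m S_\eps e=he$, where $0<h\le1/\eps$. Then $\m Ke=\m R_\eps e/h$. By \eqref{eq:key}, $e$ is an eigenvector of $\m I-\m R_\eps^*\m R_\eps$ with eigenvalue $\eps h=1-\|\m R_\eps e\|^2$.

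Apply the tangent bound $\eps\log t\le\eps\log(\eps h)+(t-\eps h)/h$, valid for all $t>0$, to the operator $\m I-\m R^*\m R$. Testing on $e$ gives
\[
\eps\ip{e}{\log(\m I-\m R^*\m R)e}\le\eps\log(\eps h)+\frac{\|\m R_\eps e\|^2-\|\m Re\|^2}{h},
\]
with equality when $\m R=\m R_\eps$. Therefore
\[
\ell_e(\m R)-\ell_e(\m R_\eps)
\le\frac{2\ip{\m Re-\m R_\eps e}{\m R_\eps e}+\|\m R_\eps e\|^2-\|\m Re\|^2}{h}
=-\frac{\|\m Re-\m R_\eps e\|^2}{h}.
\]
Since $1/h\ge\eps$, summing over $e$ proves \eqref{eq:gap}. The operator $\m R_\eps$ is admissible and trace-class by Proposition~\ref{prop:adm}. Under proper alignment $|\m K|=\m K$, so $\m R_\eps=\m Kh_\eps(\m K)=f_\eps(\m K)\succeq\m 0$.
\end{proof}

This proves \cite[Theorem 3.4]{Yun} as stated there, with the quadratic remainder in \eqref{eq:gap} as a by-product.

\subsection{Optimality of Couplings}

The transport statement uses \eqref{eq:riccati} and two textbook facts, the exponential tilt of a Gaussian measure and the chain rule for densities. Both are proved in Appendix~\ref{app}.

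\begin{theorem}[Optimal Coupling]\label{thm:coup}
The Gaussian measure
\[
\pi_\eps:=N(0,\m\Sigma_\eps),\qquad
\m\Sigma_\eps:=\left(\begin{array}{c|c}\m A&\m G\m R_\eps\m M^*\\ \hline \m M\m R_\eps^*\m G^*&\m B\end{array}\right),
\]
is a coupling of $\mu$ and $\nu$ with $\cJ_\eps(\pi_\eps)<\infty$. Every $\pi\in\Pi(\mu,\nu)$, Gaussian or not, satisfies
\begin{equation}\label{eq:excess}
\cJ_\eps(\pi)=\cJ_\eps(\pi_\eps)+2\eps\KL(\pi\|\pi_\eps).
\end{equation}
Hence $\pi_\eps$ is the unique minimizer of $\cJ_\eps$. In particular, it does not depend on the choice of $\m G$ and $\m M$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Densities Relative to the Noise.}
Let $X\sim\mu$ and $Z\sim\gamma:=N(0,\eps\m T_\eps)$ be independent. The pair $(X,\m T_\eps X+Z)$ is centered Gaussian, and by \eqref{eq:riccati} its covariance is $\m\Sigma_\eps$. Thus $\pi_\eps$ is well defined and lies in $\Pi(\mu,\nu)$. By Lemma~\ref{lem:tilt}, for each $x\in\cH$ the law of $\m T_\eps x+Z$ is $p(x,\cdot)\cdot\gamma$, where
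\[
p(x,y):=\exp\Big\{\frac{2\ip{x}{y}-\ip{x}{\m T_\eps x}}{2\eps}\Big\}.
\]
Put $q(y):=\int p(x,y)\,\mu(\rd x)$. This is positive and finite, because $0<p(x,y)\le e^{\ip{x}{y}/\eps}$. Fubini's theorem gives, in turn,
\[
\pi_\eps=p\cdot(\mu\otimes\gamma),\qquad \nu=q\cdot\gamma,\qquad \mu\otimes\nu=q(y)\cdot(\mu\otimes\gamma).
\]

\noindent\textbf{Step 2: One Entropy, Two Expansions.}
Let $\pi\in\Pi(\mu,\nu)$. The function $\log p$ is $\pi$-integrable, since $\pi$ has finite second moments. So is the negative part of $\log q(y)$, since $\int(\log q)^-\,\rd\nu=\int(q\log q)^-\,\rd\gamma\le1/e$. Apply Lemma~\ref{lem:chain} with $Q=\mu\otimes\gamma$, once with $w=q(y)$ and once with $w=p$:
\begin{equation}\label{eq:two}
\KL(\pi\|\mu\otimes\nu)+\KL(\nu\|\gamma)
=\KL(\pi\|\mu\otimes\gamma)
=\KL(\pi\|\pi_\eps)+\int\log p\,\rd\pi .
\end{equation}
The right side is finite at $\pi=\pi_\eps$, so $\KL(\nu\|\gamma)<\infty$. By \eqref{eq:cost},
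\[
2\eps\int\log p\,\rd\pi=\tr[\m A+\m B-\m A\m T_\eps]-\int\|x-y\|^2\,\rd\pi .
\]
Multiplying \eqref{eq:two} by $2\eps$ therefore gives $\cJ_\eps(\pi)=c+2\eps\KL(\pi\|\pi_\eps)$, where
\[
c=\tr[\m A+\m B-\m A\m T_\eps]-2\eps\KL(\nu\|\gamma)
\]
is finite and does not depend on $\pi$. Taking $\pi=\pi_\eps$ shows that $c=\cJ_\eps(\pi_\eps)$.
\end{proof}

The last assertion of the theorem contains the invariance result \cite[Proposition 3.7]{Yun}. Identities of the form \eqref{eq:excess} go back to \cite{Csiszar}. For injective covariances on Hilbert space, \eqref{eq:excess} appears in \cite[Proposition 2.9]{GP}, after the optimizer has been found by other means.

The two optimal values can also be matched without computing a Gaussian entropy. We use the standard envelope argument for a maximum of affine functions.

\begin{corollary}[Optimal Value]\label{cor:value}
Let $\lambda_j$ be the non-zero eigenvalues of $(\m A^{1/2}\m B\m A^{1/2})^{1/2}$, with multiplicity. Then
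\[
\min_{\pi\in\Pi(\mu,\nu)}\cJ_\eps(\pi)=\tr[\m A+\m B]-\cP_\eps(\m R_\eps),\qquad
\cP_\eps(\m R_\eps)=\sum_j\big[2\lambda_jf_\eps(\lambda_j)+\eps\log(1-f_\eps(\lambda_j)^2)\big].
\]
\end{corollary}

\begin{proof}
With $\m L=\m A^{1/2}\m M$ we have $\m L^*\m L=|\m K|^2$ and $\m L\m L^*=\m A^{1/2}\m B\m A^{1/2}$. So the $\lambda_j$ are the non-zero eigenvalues of $|\m K|$, which gives the second formula. For $t>0$, put
\begin{align*}
\Phi(t)&:=\max_{\pi\in\Pi(\mu,\nu)}\Big\{t\int\ip{x}{y}\,\rd\pi-\KL(\pi\|\mu\otimes\nu)\Big\},\\
\Psi(t)&:=\max_{\m R\in\cF(\m G,\m M)}\Big\{t\tr[\m R\m K^*]+\tfrac12\log\det(\m I-\m R^*\m R)\Big\}.
\end{align*}
By \eqref{eq:cost}, the first formula says that $\Phi(1/\eps)=\Psi(1/\eps)$. The two theorems show that the maxima are attained at $\pi_{1/t}$ and $\m R_{1/t}$. At these maximizers, both coefficients of $t$ equal
\[
m(t):=\tr[\m G\m R_{1/t}\m M^*]=\tr[\m R_{1/t}\m K^*]=\sum_j\lambda_jf_{1/t}(\lambda_j),
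\]
which is bounded and continuous because $\sum_j\lambda_j<\infty$.

Let $F$ be either $\Phi$ or $\Psi$. Using the maximizer for $s$ as a competitor for $t$, and conversely, gives
\[
(t-s)\,m(s)\le F(t)-F(s)\le(t-s)\,m(t),\qquad s,t>0.
\]
Hence $F'=m$. Also $0\le F(t)\le t\,m(t)$, since $\mu\otimes\nu$ and $\m R=\m 0$ have value zero and the second term of each objective is non-positive. Thus $\Phi$ and $\Psi$ have the same derivative and both tend to $0$ as $t\downarrow0$, so $\Phi=\Psi$.
\end{proof}

\section{Discussion}

Both forms of the spectral shrinkage theorem come from \eqref{eq:key}. In Theorem~\ref{thm:corr}, it says where to draw the tangent to the logarithm. In Theorem~\ref{thm:coup}, it splits $\m B$ into a signal covariance and a noise covariance. The noise covariance is exactly $\eps$ times the map $\m T_\eps$ applied to the signal, and this is why the density $p$ contains no inverse. Degeneracy and infinite dimension consequently need no separate treatment.

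We have not characterized all Gaussian couplings of finite entropy, as \cite{Minh,Yun,GP} do, because the theorem does not require it. Nor do we revisit Yun's analysis of the limit $\eps\downarrow0$, which starts from the formulas for $\pi_\eps$ and the optimal value proved above.

\appendix
\section{Lemmas}\label{app}

The first lemma is the elementary case of the Cameron--Martin formula in which the tilt is a continuous linear functional.

\begin{lemma}[Gaussian Tilt]\label{lem:tilt}
Let $\m T\in\cB_1^+$, $\eps>0$, $\gamma=N(0,\eps\m T)$ and $x\in\cH$. Then $N(\m Tx,\eps\m T)=w\cdot\gamma$, where $w(y)=\exp\{(2\ip{x}{y}-\ip{x}{\m Tx})/(2\eps)\}$.
\end{lemma}

\begin{proof}
For $u\in\cH$, the variable $y\mapsto\ip{u+x/\eps}{y}$ is centered normal under $\gamma$. Hence
\begin{align*}
\int e^{\ip{u}{y}}w(y)\,\gamma(\rd y)
&=\exp\Big\{\frac{\eps}{2}\ip{u+x/\eps}{\m T(u+x/\eps)}-\frac{\ip{x}{\m Tx}}{2\eps}\Big\}\\
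&=\exp\Big\{\ip{u}{\m Tx}+\frac{\eps}{2}\ip{u}{\m Tu}\Big\}.
\end{align*}
Taking $u=0$ shows that $w\cdot\gamma$ is a probability measure. Replacing $u$ by $su$, $s\in\mathbb{R}$, shows that under this measure $\ip{u}{\cdot}$ has the moment generating function of a normal variable with mean $\ip{u}{\m Tx}$ and variance $\eps\ip{u}{\m Tu}$.
\end{proof}

\begin{lemma}[Chain Rule]\label{lem:chain}
Let $P$, $Q$ and $Q'=w\cdot Q$ be probability measures, where $0<w<\infty$ and $\int(\log w)^-\,\rd P<\infty$. Then, with the value $+\infty$ allowed,
\[
\KL(P\|Q)=\KL(P\|Q')+\int\log w\,\rd P .
\]
\end{lemma}

\begin{proof}
The measures $Q$ and $Q'$ have the same null sets, so both sides are $+\infty$ unless $P=r\cdot Q'$ for some density $r$. In that case $\log(\rd P/\rd Q)=\log r+\log w$ holds $P$-almost surely. Both summands have $P$-integrable negative part, the first because $r\log r\ge-1/e$. Their integrals therefore add.
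\end{proof}

\end{document}
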